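# Batch Normalization after ReLU Makes Weight Decay Adaptive: Minimax Rates from a Single Convex Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-decay regularized ReLU networks with Batch Normalization (BN) have exact convex formulations, but these formulations do not say whether an optimal network predicts well. We prove that a two-layer network with BN placed after the ReLU is an adaptive minimax estimator. For inputs on the $m$-dimensional sphere, a single weight-decay parameter of order $\sqrt{\log n/n}$ attains the optimal regression rate, up to logarithms, on every bounded Besov class with smoothness $0<s<(m+3)/2$ and integrability $1\le p\le\infty$. This includes the spatially inhomogeneous classes on which kernel methods are suboptimal. For $s\le m/2$, the same network also adapts to an unknown $m$-dimensional manifold. The bounds hold for all global minimizers, with clipping at test time. The mechanism is that BN makes the cost of a wavelet at most a constant times its $L^2$ norm, at every scale. Finally, we show that the architecture matters. If BN is removed, moved before the ReLU, or used in a deeper network, then there are input distributions on which no weight-decay parameter learns even a single neuron.

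## 1 Introduction

Batch Normalization (BN) (Ioffe & Szegedy, 2015) is commonly credited with regularizing a network as well as accelerating its training. Ergen et al. (2022) made its regularizing effect explicit by deriving convex programs equivalent to weight-decay regularized ReLU networks with BN. BN before the ReLU whitens the data matrix once, whereas BN after the ReLU whitens it separately for each activation pattern. They also observed that the convex models in their experiments generalize poorly unless a further regularizer is added. This leaves open whether BN and weight decay by themselves define a good estimator, and whether the position of BN matters. We answer both questions. Pattern-wise whitening gives a convex two-layer model the spatial adaptivity of wavelet shrinkage.

### 1.1 Related Work

**Batch Normalization:** The convex programs of Ergen et al. (2022) build on Pilanci & Ergen (2020). Their Appendix G treats BN after the ReLU, an order advocated empirically by Chen et al. (2019). Wang et al. (2022) used this normalization to recover planted neurons from random data. These works do not give nonparametric rates.

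**Nonparametric Regression with Networks:** Wavelet shrinkage adapts to unknown and spatially varying smoothness, while linear estimators are suboptimal on Besov classes with $p<2$ (Donoho & Johnstone, 1994; 1998). Two-layer networks with weight decay are nearly minimax on their variation space (Parhi & Nowak, 2023). They are also nearly minimax on Hölder classes with $s<(m+3)/2$ if the penalty is chosen as a function of $s$ (Yang & Zhou, 2024; see also Li et al., 2026). Results for $p<2$ in several dimensions have relied on depth. Suzuki (2019) uses deep networks with a calibrated sparsity constraint. Zhang & Wang (2023) use parallel networks with tuned weight decay, whose exponent approaches the optimal one as the depth grows. Both problems are non-convex. We know of no earlier minimax result on these classes, for $p<2$ and $m\ge2$, for a two-layer ReLU network with weight decay.

**Normalized Dictionaries:** Oracle inequalities for large dictionaries of bounded or normalized functions were proved by Barron et al. (2008), Huang et al. (2008) and Massart & Meynet (2011). Theorem 2.1 follows this line of work. Dropout induces a related data-dependent penalty (Arora et al., 2021). DeVore et al. (2023) introduced variation spaces that discount neurons with small support and suggested data-adaptive penalties. Yang & Shi (2026) study how approximation in such spaces depends on the boundary of the domain. Representing wavelets through a fundamental solution, as we do in Lemma 3.1, is an idea from radial basis approximation (DeVore & Ron, 2010).

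### 1.2 Our Contributions

- We prove that two-layer networks with BN after the ReLU are minimax, up to logarithms, over a whole scale of Besov classes. Neither the width nor the penalty depends on the class.
- We show that the same estimator adapts to the intrinsic dimension of the data, and that it satisfies an oracle inequality for every input distribution.
- We obtain rates faster than $n^{-1/2}$ although the dictionary of neurons is continuous and arbitrarily coherent. The main tool is a multiscale inequality obtained by smoothing the trained network.
- We prove that, among the standard placements of BN and all depths, only this architecture learns a single neuron uniformly over input distributions.

### 1.3 Preliminaries

**Notation:** We write $(t)_+=\max\{t,0\}$, and $T_B$ for clipping to $[-B,B]$. For a probability measure $\nu$, the mean, $L^2$ norm and standard deviation of $g$ are $\nu g$, $\|g\|_\nu$ and $\mathrm{sd}_\nu(g)$. The subscript $n$ refers to the empirical measure $\mu_n$. The Euclidean ball is $B(u,r)$, and $\lesssim$ hides constants independent of $n$ and of the target. All proofs are in the Appendix.

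We observe $y_i=f(x_i)+\xi_i$ for $i\le n$. The pairs $(x_i,\xi_i)$ are i.i.d., $x_i\in\mathbb R^d$ has law $\mu$, $|f|\le1$ almost surely, and $\mathbb E[e^{t\xi_i}\mid x_i]\le e^{t^2/2}$ for all $t$. Put
$$\lambda=\sqrt{d\log n/n},$$
and assume $n\ge3$ and $\lambda\le1$.

A *neuron* is a function $\sigma_{w,b}(x)=(w^\top x+b)_+$. Its full-batch normalization is
$$\varphi_{w,b}=\frac{\sigma_{w,b}-\mu_n\sigma_{w,b}}{\mathrm{sd}_n(\sigma_{w,b})},$$
taken to be zero if the denominator vanishes. For any width $N\ge n$, the network and the training problem are
$$f_\theta=c+\sum_{j=1}^Na_j\big(\gamma_j\varphi_{w_j,b_j}+\alpha_j\big),\qquad
p^*=\min_\theta\ \frac12\|f_\theta-y\|_n^2+\frac\beta2\sum_{j=1}^N\big(a_j^2+\gamma_j^2+\alpha_j^2\big).\tag{1}$$
Up to scaling, this is the model in Appendix G of Ergen et al. (2022), with hidden biases and a free intercept. As in their Appendix B.2, we omit the penalty on $(w_j,b_j)$, since these parameters can be scaled toward zero without changing $f_\theta$. A *solution* is any measurably chosen $\theta$ whose objective is at most $p^*+\lambda^2$.

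Write $f_\theta=c_0+\sum_jc_j\varphi_j$ with $c_j=a_j\gamma_j$. Normalized activations are bounded on the batch but not on new inputs (Summers & Dinneen, 2020). At test time we therefore clip them, together with the output:
$$\bar f_\theta=T_1\Big(c_0+\sum_jc_j\,T_{1/\lambda}\varphi_j\Big).$$
We bound both the in-sample error of the unmodified network and the test error:
$$\mathrm{Risk}=\mathbb E\big[\|f_\theta-f\|_n^2+\|\bar f_\theta-f\|_\mu^2\big].$$

Let $\mathcal M$ be a smooth compact $m$-dimensional submanifold of the unit sphere, without boundary, with $m\ge1$. The class $\mathcal B^s_p(\mathcal M)$ consists of the functions with $|f|\le1$ and $B^s_{p,\infty}(\mathcal M)$ norm at most one. Set
$$\rho=\min\Big\{\frac{2s}{2s+m},\ \frac{sp}m\Big\}.\tag{2}$$
For Gaussian noise and a density bounded above and below, no estimator has worst-case test error $o(n^{-\rho})$ on this class (Appendix C.5). We let $\ell_n=\log n$ if $\rho=1/2$ or the two exponents in (2) coincide, and $\ell_n=1$ otherwise.

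### 1.4 Overview of Our Results

For a function $g$ on the input space, define
$$J_\nu(g)=\inf\Big\{\int\mathrm{sd}_\nu(\sigma_{w,b})\,d|\pi|\ :\ g=c+\int\sigma_{w,b}\,d\pi\Big\},$$
where $\pi$ ranges over finite signed measures of bounded support. For inputs of unit norm, the identity is only required on the sphere. The following lemma restates the convex formulation of Ergen et al. (2022, Theorem G.1) for our model.

**Lemma 1.1.** *We have $p^*=\min_g\frac12\|g-y\|_n^2+\beta J_n(g)$. Let $X$ have rows $(x_i^\top,1)$, and let $D_1,\dots,D_P$ be its $P\le n^{O(d)}$ diagonal activation patterns. Then $p^*$ is also the value of the convex program*
$$\min_{c,v_i,v_i'}\ \frac12\Big\|c\mathbf 1+\sum_iD_iX(v_i-v_i')-y\Big\|_n^2+\beta\sum_i\big(\mathrm{sd}_n(D_iXv_i)+\mathrm{sd}_n(D_iXv_i')\big)$$
*subject to $(2D_i-I)Xv_i\ge0$ and $(2D_i-I)Xv_i'\ge0$ for all $i$.*

Our main result shows that this one program is optimal on many classes at once.

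**Theorem 1.1.** *Let $\mu$ have a positive $C^2$ density on the sphere $S^m\subset\mathbb R^{m+1}$. There is $\kappa_0=\kappa_0(m,\mu)$ with the following property. Fix $\kappa\ge\kappa_0$ and let $\beta=\kappa\lambda$. Then, for all $0<s<(m+3)/2$ and $1\le p\le\infty$, every solution of (1) satisfies*
$$\sup_{f\in\mathcal B^s_p(S^m)}\mathrm{Risk}\ \lesssim\ \ell_n\Big(\frac{\log n}{n}\Big)^{\rho}.$$

The case $s\le m/2$ follows from Theorem 3.1, and the case $s>m/2$ is Theorem 4.1.

## 2 Arbitrary Input Distributions

We begin with a bound that needs no assumption on $\mu$.

**Theorem 2.1.** *There are absolute constants $\kappa_0\ge1$ and $C$ such that, if $\beta\ge\kappa_0\lambda$, every solution of (1) satisfies*
$$\mathrm{Risk}\le C\inf_g\big\{\|g-f\|_\mu^2+\beta J_\mu(g)\big\}+C\lambda^2.$$

**Remark 2.1.** A neuron bounded by one on the support of $\mu$ has $J_\mu\le1$, however large its weights. With $\beta=\kappa_0\lambda$, it is therefore learned with error $O(\sqrt{d\log n/n})$ under every distribution. On $\{\pm1\}^d$, each leaf of a decision tree is a neuron. A tree with $S$ leaves thus has $J_\mu\le\sum_{\rm leaves}\sqrt{\mu(\text{leaf})}\le\sqrt S$.

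## 3 Inputs of Unit Norm

In this section $\mu$ is supported on $S^{d-1}$, and $\beta=\kappa\lambda$ for a fixed $\kappa$ at least as large as the absolute constant $\kappa_0$ of Theorem 2.1.

### 3.1 Neurons as Localized Atoms

On the sphere, $\|x-u\|^2$ is an affine function of $x$. Hence $(1-\|x-u\|^2/r^2)_+$ is a neuron for every center $u$ and radius $r$. We use these neurons to build general localized functions. Call $\psi\in C^{d+6}(\mathbb R^d)$ a *bump on $B(u,r)$* if it is supported in that ball and $|\partial^a\psi|\le r^{-|a|}$ for all $|a|\le d+6$.

**Lemma 3.1.** *For every probability measure $\nu$ on $S^{d-1}$ and every bump $\psi$ on $B(u,r)$,*
$$J_\nu(\psi)\le C_d\sqrt{\nu(B(u,2r))}.$$

**Remark 3.1.** Under the uniform measure on $S^m$, the neuron above has cost of order $r^{m/2}$, which is the order of its $L^2$ norm. BN before the ReLU charges the norm of the pre-activation, of order $r^{-2}$. Ordinary weight decay also charges $r^{-2}$. Lemma 3.1 shows that, with BN after the ReLU, the penalty is dominated by the $\ell_1$ norm of the orthonormal wavelet coefficients. The parameter $\beta$ then plays the role of the universal threshold.

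### 3.2 Unknown Smoothness and Dimension

**Theorem 3.1.** *Let $\mu$ have a bounded density on $\mathcal M$. For all $s>0$ and $0<p\le\infty$ with $\rho\le1/2$, every solution satisfies*
$$\sup_{f\in\mathcal B^s_p(\mathcal M)}\mathrm{Risk}\lesssim\ell_n(\log n/n)^\rho .$$

**Remark 3.2.** The estimator uses no knowledge of $\mathcal M$, $m$, $s$ or $p$, and the targets may be discontinuous. For bounded functions of bounded variation with $m\ge2$, we obtain the optimal exponent $1/m$ (compare del Álamo et al., 2021). Since the density may vanish, the theorem also covers inputs in a cube after an inverse stereographic projection.

For Hölder targets, no manifold is needed.

**Theorem 3.2.** *Let $m>0$ be real. Suppose that $\sum_Q\sqrt{\mu(Q)}\lesssim2^{jm/2}$ for all $j\ge0$, where $Q$ runs over the dyadic cubes of side $2^{-j}$. If $f$ lies in the unit ball of $C^s(\mathbb R^d)$ and $s<m/2$, then $\mathrm{Risk}\lesssim(\log n/n)^{2s/(2s+m)}$.*

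By Cauchy–Schwarz, the hypothesis holds whenever the support meets $O(2^{jm})$ such cubes. The latter is the type of assumption used for deep networks by Nakada & Imaizumi (2020).

## 4 Fast Rates

For a fixed nonconstant target, the bound in Theorem 2.1 is never of smaller order than $\lambda$. Faster rates for the lasso usually come from compatibility conditions on the dictionary (van de Geer & Bühlmann, 2009). Here distinct normalized neurons can be arbitrarily close, so we use a different argument.

**Theorem 4.1.** *Let $\mu$ have a positive $C^2$ density on $S^m$. There is $\kappa_0(m,\mu)$ such that, for each fixed $\kappa\ge\kappa_0$ and $\beta=\kappa\lambda$, every solution satisfies*
$$\sup_{f\in\mathcal B^s_p(S^m)}\mathrm{Risk}\lesssim(\log n/n)^{2s/(2s+m)}$$
*for all $m/2<s<(m+3)/2$ and $1\le p\le\infty$.*

**Remark 4.1.** The proof smooths the trained network at a scale $r$. A neuron of radius at least a constant times $r$ becomes an average of rotated copies of itself, so its cost barely grows. A much smaller neuron loses at least half of its cost. Comparing the result with the target bounds the total weight of the neurons below each scale, and these weights control how much noise the network fits. The limit $(m+3)/2$ arises because smoothing a ReLU kink at scale $h$ changes it by $O(h^{3/2})$ in $L^2$.

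## 5 BN before ReLU and Deep Networks

We now compare (1) with the following fully connected architectures of depth $L$. Each has hidden biases and a free intercept, and we minimize over the widths as well as the parameters.

1. No BN, with $L\ge2$ and weight decay on all parameters except the intercept.
2. BN before every ReLU, with $L\ge2$.
3. BN after every ReLU, with $L\ge3$.

In the last two cases, the penalty acts on the output weights and on the last BN layer. As in (1), the other hidden parameters can be scaled toward zero.

**Theorem 5.1.** *There are absolute constants $c,n_0>0$ with the following property. For each architecture above and each $n\ge n_0$, there are a distribution $\mu$ on $S^1$ and a single neuron $f$, with values in $[0,1]$ on the support of $\mu$, such that under standard Gaussian noise, with probability at least $1/2$,*
$$\|f_\theta-f\|_n^2\ge c\qquad\text{and}\qquad\|T_1f_\theta-f\|_\mu^2\ge c$$
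*for every $\beta>0$ and every global minimizer $\theta$.*

**Remark 5.1.** On the same problems, (1) has risk $O(\sqrt{\log n/n})$ by Remark 2.1. The lower bound holds for all $\beta$ at once, so validation cannot remove it. The distribution depends on $n$, as is usual for a uniform lower bound.

## 6 Concluding Remarks

We showed that placing BN after the ReLU makes a convex two-layer network adapt to smoothness, to spatial inhomogeneity and to intrinsic dimension. The other standard placements and depths lack even its distribution-free guarantee for one neuron. Our results concern global minimizers of the full-batch objective, and the convex program has polynomial size only for fixed $d$. We leave open whether gradient descent attains these rates, and whether Theorem 4.1 extends to general manifolds or to larger $s$.

# Appendix

## A Convex Formulation

Throughout, we discard the neurons with $\varphi_j=0$ and put $A=\sum_j|c_j|$.

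### A.1 Proof of Lemma 1.1

By the AM–GM inequality, the penalty in (1) is at least $\beta A\ge\beta J_n(f_\theta)$.

Conversely, consider the sample vectors of all the functions $\pm\varphi_{w,b}$. They form a compact set, namely zero together with the $\|\cdot\|_n$-unit vectors of finitely many polyhedral cones. This set lies in the $(n-1)$-dimensional space of centered vectors. The centered sample vector of $g$ belongs to $J_n(g)$ times its convex hull. By Carathéodory's theorem, on the sample,
$$g=\mu_ng+\sum_{j\le n}c_j'\varphi_j',\qquad\sum_j|c_j'|\le J_n(g).\tag{3}$$
Choosing $\alpha_j=0$ and $|a_j|=|\gamma_j|=|c_j'|^{1/2}$ realizes these values with penalty at most $\beta J_n(g)$. Compactness gives attainment.

Finally, neurons with the same activation pattern and output sign can be added. This does not increase the cost, since $\mathrm{sd}_n$ is a seminorm, and it gives a feasible point of the finite program. Every feasible point in turn defines a sum of neurons of no greater cost. ∎

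### A.2 The Basic Inequality

Expanding the squares in Lemma 1.1 shows that, for every solution and every $g$,
$$\tfrac12\|f_\theta-f\|_n^2+\beta A\le\tfrac12\|g-f\|_n^2+\beta J_n(g)+\langle\xi,f_\theta-g\rangle_n+\lambda^2.\tag{4}$$

Comparison with the zero network gives $\|f_\theta\|_n\le C(1+\|\xi\|_n)$. Thus the random variable in the definition of the risk has a bounded second moment. By Cauchy–Schwarz, an event of probability $O(n^{-2})$ contributes $O(1/n)$ to the risk. We discard such events, and say that their complements hold *with high probability*.

## B Arbitrary Input Distributions

### B.1 Concentration

Let $\mathcal N(\mathcal G,\epsilon)$ be the supremum, over probability measures $Q$, of the size of a smallest $\epsilon$-net of $\mathcal G$ in $L^1(Q)$. We use two results of Pollard and Haussler (Haussler, 1992), in which $c$ and $C$ are absolute.

**(H1)** If $\mathcal G$ has pseudo-dimension $v\ge1$ and values in $[-B,B]$, then $\mathcal N(\mathcal G,\epsilon)\le(CB/\epsilon)^{Cv}$ for $\epsilon\le B$.

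**(H2)** If $\mathcal G$ has values in $[0,B]$ and $t>0$, then with probability at least $1-4\mathcal N(\mathcal G,ct)e^{-cnt/B}$, all $g\in\mathcal G$ satisfy $\mu g\le2\mu_ng+t$ and $\mu_ng\le2\mu g+t$.

With high probability, $\|\xi\|_n\le C$. Conditioning on the inputs and taking a union bound over a net therefore gives the following.

**(N)** Suppose that a class determined by the inputs satisfies $\|\psi\|_n\le K$ and has an $n^{-2}$-net in $L^1(\mu_n)$ of size at most $n^{Kd}$. Then $\sup_\psi|\langle\xi,\psi\rangle_n|\le C_K\lambda$ with high probability.

Call a deterministic class $\mathcal D$ *$K$-admissible* if its members satisfy $|\psi|\le K/\lambda$ and $\|\psi\|_\mu\le K$, and $\mathcal N(\mathcal D,n^{-2})\le n^{Kd}$. A *mixture of weight $B$* is a function $\int\psi\,d\pi$, where $\pi$ is a signed measure on $\mathcal D$ of total variation at most $B$. Put $\Lambda(t)=\min\{t^2,4\}$.

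**Lemma B.1.** *Let $\mathcal D$ be $K$-admissible and let $F$ be a fixed function. With high probability, and with constants depending only on $K$, the following hold.*

*(a) For all $\psi\in\mathcal D$, $\|\psi\|_n\le C$ and $|\langle\xi,\psi\rangle_n|\le C\lambda$.*

*(b) Whenever $U-F-c$ is a mixture of weight $B$ for some $|c|\le K$,*
$$\mu\Lambda(U)\le C\big(\mu_n\Lambda(U)+\lambda B+\lambda^2\big).$$

*Proof.* Apply (H2) to the squares $\psi^2\le K^2/\lambda^2$, with $t$ a large constant. Since $n\lambda^2=d\log n$, this bounds $\|\psi\|_n$. Then (N) completes (a).

For $k\ge1$, consider the functions
$$U'=F+c+\lambda\sum_{i\le k}\psi_i,\qquad|c|\le K,\quad\psi_i\in\pm\mathcal D\cup\{0\}.$$
As $\Lambda$ is $4$-Lipschitz, the functions $\Lambda(U')$ have covering number at most $n^{Ckd}$ at scale $8k\lambda^2$. Apply (H2) with $t=C'k\lambda^2$ for a large $C'$, and sum the failure probabilities over $k$. With high probability,
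$$\mu\Lambda(U')\le2\mu_n\Lambda(U')+C'k\lambda^2\quad\text{for all }k\text{ and all such }U'.\tag{5}$$

We now use Maurey's sampling argument. Given $U$, take $k=\lfloor B/\lambda\rfloor+1$. Then $U-F-c=k\lambda\,\mathbb E\psi$ for a random $\psi\in\pm\mathcal D\cup\{0\}$. Drawing $k$ independent copies and using (a), we find $U'$ with
$$\|U-U'\|_\mu^2+\|U-U'\|_n^2\le Ck\lambda^2.$$
Combine this with (5), using $\Lambda(t)\le2\Lambda(t')+2(t-t')^2$ once under $\mu$ and once under $\mu_n$. ∎

### B.2 Proof of Theorem 2.1

Let $\mathcal F_B=\{T_B(a\sigma_{w,b}+c)\}$, with all parameters free. Each subgraph is a Boolean combination of a bounded number of halfspaces of $\mathbb R^{d+1}$. Hence $\mathcal F_B$ has pseudo-dimension $O(d)$.

On the sample, every normalized neuron agrees with a member of $\mathcal F_{\sqrt n}$. By (H1) and (N), with high probability,
$$|\langle\xi,1\rangle_n|+\sup_{w,b}|\langle\xi,\varphi_{w,b}\rangle_n|\le C\lambda.\tag{6}$$
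Together with (3), this gives
$$\langle\xi,f_\theta-g\rangle_n\le C\lambda\big(\|f_\theta-g\|_n+A+J_n(g)\big).$$
For large $\kappa_0$, inequality (4) yields
$$\|f_\theta-f\|_n^2+\beta A\le C\big(\|g-f\|_n^2+\beta J_n(g)+\lambda^2\big).\tag{7}$$

Next, apply (H2) to the squares of the members of $\mathcal F_{1/\lambda}$, with $t$ a large constant. Since $\|T_{1/\lambda}\varphi_{w,b}\|_n\le1$, with high probability every clipped normalized neuron belongs to
$$\mathcal D_0=\{\psi\in\mathcal F_{1/\lambda}:\|\psi\|_\mu\le C\}.$$
This class is admissible with an absolute constant. Also, $|t-T_{1/\lambda}t|\le\lambda t^2$, so
$$\mu_n|\varphi_j-T_{1/\lambda}\varphi_j|\le\lambda.\tag{8}$$

Let $U=c_0+\sum_jc_jT_{1/\lambda}\varphi_j-f$. We have $|c_0|=|\mu_nf_\theta|\le C$ and $(\bar f_\theta-f)^2\le\Lambda(U)$. Lemma B.1 and (8) give
$$\|\bar f_\theta-f\|_\mu^2\le C\big(\|f_\theta-f\|_n^2+\lambda A+\lambda^2\big).$$
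Insert (7), fix a representation of $g$, and take expectations using $\mathbb E\,\mathrm{sd}_n\le\mathrm{sd}_\mu$. The infimum over $g$ and its representations gives the theorem. ∎

## C Inputs of Unit Norm

### C.1 Proof of Lemma 3.1

Let $k=\lfloor d/2\rfloor+3$. The operator $\Delta^k$ on $\mathbb R^d$ has a fundamental solution proportional to $\|z\|^{2k-d}$ for odd $d$, and to $\|z\|^{2k-d}\log\|z\|$ for even $d$. Multiply it by a smooth radial cutoff that equals one near zero and is supported in the open unit ball. Write the product as $F_1(\|z\|^2)$. Then
$$\Delta^k\big[F_1(\|z\|^2)\big]=\delta_0+F_2(\|z\|^2),$$
where $F_2$ is smooth and supported in $(0,1)$. Since $k-d/2>2$, we have $F_1\in C^2[0,\infty)$. Convolving with $\psi$ and rescaling gives
$$\psi(x)=\int_{B(u,r)}\Big[F_1\Big(\frac{\|x-v\|^2}{r^2}\Big)r^{2k}\Delta^k\psi(v)-F_2\Big(\frac{\|x-v\|^2}{r^2}\Big)\psi(v)\Big]\frac{dv}{r^d}.$$

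For any $F\in C^2[0,\infty)$ that vanishes on $[1,\infty)$, Taylor's formula gives
$$F\Big(\frac{\|x-v\|^2}{r^2}\Big)=\int_0^1F''(t)\Big(t-\frac{\|x-v\|^2}{r^2}\Big)_+dt.\tag{9}$$
On the sphere, the last factor is a neuron. It is bounded by one and supported in $B(v,r)\subset B(u,2r)$. Its standard deviation is therefore at most $\sqrt{\nu(B(u,2r))}$. Since $|\psi|$ and $r^{2k}|\Delta^k\psi|$ are at most $C_d$, the total mixing weight is at most $C_d$. ∎

### C.2 Wavelet Expansions

We use the wavelet characterization of Besov spaces (Triebel, 2006, Chapter 1) in the following form. Every $f\in\mathcal B^s_p(\mathcal M)$ has an expansion $f=\sum_{j\ge0}\sum_if_{ji}\psi_{ji}$ in $L^2(\mathcal M)$ with these properties.

**(W1)** Level $j$ has $O(2^{jm})$ terms. Each $\psi_{ji}$ is a bump of radius $C2^{-j}$ centered on $\mathcal M$, and its derivative bounds hold up to order $d+8$.

**(W2)** We have $|f_{ji}|\lesssim1$ and $\big(2^{-jm}\sum_i|f_{ji}|^p\big)^{1/p}\lesssim2^{-js}$. The partial sums over the levels $j\le j'$ are uniformly bounded on $\mathcal M$.

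**(W3)** For arbitrary coefficients, $\|\sum e_{ji}\psi_{ji}\|_{L^2(\mathcal M)}^2\lesssim\sum2^{-jm}e_{ji}^2$.

To obtain this form, split $f$ by a finite partition of unity. Expand each piece in its chart, in sufficiently smooth Daubechies wavelets normalized in $L^\infty$. Multiply the wavelets by a fixed cutoff that equals one on the support of the piece. Then extend them off $\mathcal M$ with a cutoff of width comparable to $2^{-j}$ in the normal directions. Property (W3) follows from orthogonality in each chart. The two uniform bounds in (W2) follow from $|f|\le1$.

### C.3 Proof of Theorem 3.1

We may assume $1\le p\le2$. For $p>2$, (W2) also holds with $p=2$ by Jensen's inequality. For $p<1$, it holds with $(s,p)$ replaced by $(sp,1)$, because the coefficients are bounded. Neither replacement changes $\rho\le1/2$ or $\ell_n$. After this reduction, $s\le m/2$.

Put $\tilde f_{ji}=2^{-jm/2}|f_{ji}|$, and let $g$ be the finite sum of the terms with $\tilde f_{ji}>\lambda$. Lemma 3.1, (W3) and Theorem 2.1 give
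$$\mathrm{Risk}\lesssim\lambda^2+\sum_je_j,\qquad e_j=\sum_i\min\{\tilde f_{ji}^2,\lambda\tilde f_{ji}\}.$$
With $\delta=2^{-j}$, property (W2) yields three bounds:
$$e_j\lesssim\lambda\delta^{s-m/2},\qquad e_j\le\lambda^{2-p}\sum_i\tilde f_{ji}^{\,p}\lesssim\lambda^{2-p}\delta^{sp+mp/2-m},\qquad e_j\lesssim\delta^{sp}.$$

Let $h=\lambda^{2/(2s+m)}\ge\lambda^{2/m}$. We split the levels into three ranges.

- For $\delta\ge h$, the first bound sums to $O(h^{2s})$, with an extra logarithm if $s=m/2$.
- For $\delta\le\lambda^{2/m}$, the third bound sums to $O(\lambda^{2sp/m})$.
- In between, the second bound is a geometric sequence whose end values have orders $h^{2s}$ and $\lambda^{2sp/m}$. Its ratio is one exactly when the two exponents in (2) coincide.

The total is $O(\ell_n\lambda^{2\rho})$. ∎

### C.4 Proof of Theorem 3.2

Expand $f$ in $L^\infty$-normalized Daubechies wavelets on $\mathbb R^d$. The coefficients at level $j$ are $O(2^{-js})$. Let $h=\lambda^{2/(2s+m)}$, and let $g$ retain the wavelets with $2^{-j}\ge h$ whose supports meet the sphere. Then $|f-g|\lesssim h^s$ on the sphere.

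Each ball $B(u,2r)$ supplied by Lemma 3.1 meets a bounded number of dyadic cubes of its level, and each cube meets a bounded number of these balls. Hence
$$J_\mu(g)\lesssim\sum_{2^{-j}\ge h}2^{-js}\sum_Q\sqrt{\mu(Q)}\lesssim h^{s-m/2}.$$
Theorem 2.1 gives $\mathrm{Risk}\lesssim h^{2s}$. ∎

### C.5 The Minimax Lower Bound

This argument is standard. In one chart, take $K$ wavelets of scale $\delta$ with disjoint supports and heights $\pm a$, where $na^2\delta^m$ is a small constant. Their sum has Besov norm $O(a\delta^{-s}(K\delta^m)^{1/p})$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $K/n$.

Taking $a\asymp\delta^s$ and $K\asymp\delta^{-m}$ gives $n^{-2s/(2s+m)}$. If $sp\le m$, taking $a\asymp1$ and $K\asymp\delta^{sp-m}$ gives $n^{-sp/m}$. ∎

## D Fast Rates

### D.1 Setup

By Jensen's inequality, (W2) holds with $p=1$. Define
$$\tau=s-\frac m2\in\Big(0,\frac32\Big),\qquad h=\lambda^{2/(2s+m)},\qquad R=h^s,\qquad h_*=K_0\lambda^{2/m}.$$
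Then $R=\lambda h^{-m/2}$ and $R^2=\lambda h^\tau$. We must show that $\mathrm{Risk}\lesssim R^2$.

The constants $K_0,\epsilon,c_*,C_*$ chosen below depend only on $m$ and $\mu$. Other constants may also depend on $s$, $p$ and $\kappa$. Since $h/h_*\to\infty$, we may assume that $n$ is large and $\epsilon h\ge h_*$. Integrals and $\|\cdot\|_1$ refer to surface measure, and $q$ is the density of $\mu$. We work on the event of Appendix B.2 and on the further high-probability events introduced below.

**Caps.** Up to a positive factor and an additive constant, each nonconstant neuron on $S^m$ equals
$$\chi_{u,r}(x)=r^{-m/2}\big(1-\|x-u\|^2/r^2\big)_+,\qquad u\in S^m,\quad0<r\le2.$$
These functions satisfy $\mathrm{sd}_\mu(\chi_{u,r})\asymp1$. With high probability, for all $u$ and all $r\ge\lambda^{2/m}$,
$$\mu_n(B(u,r))\lesssim r^m,\qquad\Big|\frac{\mathrm{sd}_n(\chi_{u,r})}{\mathrm{sd}_\mu(\chi_{u,r})}-1\Big|\lesssim\lambda r^{-m/2}.\tag{10}$$
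The first bound is (H2) for indicators of balls. For the second, apply Bernstein's inequality to $\chi_{u,r}$ and $\chi_{u,r}^2$. The latter has supremum and variance $O(r^{-m})$. Uniformity follows from a net of polynomial size in $(u,r)$, since both functions are $n^{O(1)}$-Lipschitz in these parameters.

Let $r_j$ be the radius of the $j$th neuron of the solution. Call the neuron *small* if $r_j<h_*$, and *large* otherwise. Choose $K_0$ so that, for large neurons, the ratio in (10) lies in $[1/2,3/2]$ and $|\varphi_j|\le1/\lambda$. Clipping then affects only small neurons.

A small $\varphi_j$ is constant outside a ball whose $\mu$-mass and $\mu_n$-mass are $O(\lambda^2)$. Since $\mu_n\varphi_j=0$ and $\|\varphi_j\|_n=1$, Cauchy–Schwarz shows that this constant is $O(\lambda)$. Therefore
$$\mu|T_{1/\lambda}\varphi_j|\lesssim\lambda\quad\text{for small }j.\tag{11}$$

**The comparison function.** Let $f_*$ be the sum of the wavelet levels with $\delta=2^{-j}\ge h_*$. We have $\sum_i|f_{ji}|\lesssim\delta^{s-m}$ and $|f_{ji}|\lesssim1$. Thus (W3) gives $\|f-f_*\|_\mu^2\lesssim h_*^s\lesssim R^2$, where the last step uses $s\ge m/2$. Since $f_*$ is bounded, Bernstein's inequality gives the same bound on the sample. Lemma 3.1 and (10) give $J_n(\psi_{ji})\lesssim\delta^{m/2}$. Together with (7), these facts yield
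$$\|f-f_*\|_\mu+\|f-f_*\|_n\lesssim R,\qquad J_n(f_*)\lesssim1,\qquad A\lesssim1.\tag{12}$$

Finally, let $\omega(r)=\min\{1,(h/r)^{3/2}\}$ and set
$$G=c_0+\sum_{j\ \rm large}c_j\varphi_j,\qquad v=G-f_*,\qquad V=R\|v\|_1,\qquad W=\sum_j|c_j|\,\omega(r_j).$$

### D.2 Smoothing

Fix a smooth $\eta\ge0$ that equals one near zero and vanishes on $[1,\infty)$. For $h_*\le r\le1$, let $\eta_r(x,u)$ be proportional to $\eta(\|x-u\|^2/r^2)$ and have integral one in $u$. Define
$$S_rg(x)=\int\eta_r(x,u)g(u)\,du.$$
This operator is symmetric, preserves constants and commutes with rotations. We need three further properties.

**(S1)** $|g(x)-S_rg(x)|\lesssim r^2\|g\|_{C^2(S^m\cap B(x,r))}$. The first-order Taylor term vanishes by symmetry.

**(S2)** $J_n(S_rg)\lesssim r^{-m/2}\|g\|_1$, with a constant depending only on $m$ and $\mu$. This follows from (9) with $F=\eta$, from (10), and from the normalizing factor of order $r^{-m}$.

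**(S3)** If $H_u(x)=H(u^\top x)$, then $S_rH_u=\int\eta_r(u,u')H_{u'}\,du'$. Indeed, $S_rH_u(x)$ depends only on $u^\top x$, so it is unchanged when $u$ and $x$ are exchanged.

**Lemma D.1.** *For $h\le r\le1$,*
$$J_n(f_*-S_rf_*)+\|f_*-S_rf_*\|_\mu+\lambda\|f_*-S_rf_*\|_\infty\lesssim r^\tau.$$

*Proof.* Consider a wavelet $\psi$ of scale $\delta\ge h_*$, so that $\lambda\lesssim\delta^{m/2}$.

If $\delta\le r$, each of the three quantities for $\psi-S_r\psi$ is $O(\delta^{m/2})$. This follows from Lemma 3.1, (S2), and the boundedness of $S_r$ on $L^2$ and $L^\infty$.

Suppose that $\delta>r$. Since $S_r$ commutes with derivatives along rotations, (S1) and (W1) show that the derivatives of $\psi-S_r\psi$ of order $i\le d+6$ on the sphere are $O(r^2\delta^{-2-i})$. Its support has radius $O(\delta)$. After extension with a radial cutoff of width $\delta/2$, it is $O((r/\delta)^2)$ times a bump of radius $O(\delta)$. Each quantity is then $O(\delta^{m/2}(r/\delta)^2)$.

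Summing with (W2) over the dyadic scales gives $\sum_\delta\delta^\tau\min\{1,(r/\delta)^2\}\lesssim r^\tau$. ∎

### D.3 The Multiscale Inequality

**Lemma D.2.** *There is $c_*=c_*(m,\mu)>0$ such that*
$$\lambda\big(J_n(f_*)-A\big)\le-c_*\lambda W+C(R^2+V).$$

*Proof.* Fix $h\le r\le1$. For a large neuron, (S2) and $\|\chi_{u,r_j}\|_1\lesssim r_j^{m/2}$ give $J_n(S_r\varphi_j)\lesssim(r_j/r)^{m/2}$. Choose $\epsilon\in(0,1)$ so that this is at most $1/2$ whenever $r_j<\epsilon r$.

Now suppose that $r_j\ge\epsilon r$. Let $u$ be the center of the neuron, write $\chi_{u'}=\chi_{u',r_j}$, and put $e=\mu\chi_u$. Jensen's inequality, (S3), the symmetry of $S_r$ and (S1) give
$$\Big(\int\eta_r(u,u')\,\mathrm{sd}_\mu(\chi_{u'})\,du'\Big)^2
\le\int\eta_r(u,u')\,\mu(\chi_{u'}-e)^2\,du'
=\int(\chi_u-e)^2\,S_rq
\le(1+Cr^2)\,\mathrm{sd}_\mu(\chi_u)^2.$$
By (S3) and (10),
$$J_n(S_r\varphi_j)\le\frac{\int\eta_r(u,u')\,\mathrm{sd}_n(\chi_{u'})\,du'}{\mathrm{sd}_n(\chi_u)}\le1+Cr^2+C\lambda r^{-m/2}\le1+Cr^\tau.$$
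The last step uses $\lambda r^{-m/2}\le h^s\le r^\tau$.

Small neurons do not appear in $G$. Since $A\lesssim1$, the two cases together give
$$J_n(S_rG)\le A-\frac12\sum_{r_j<\epsilon r}|c_j|+Cr^\tau.$$
Write $f_*=(f_*-S_rf_*)-S_rv+S_rG$. Lemma D.1 and (S2) imply
$$J_n(f_*)-A\le-\frac12\sum_{r_j<\epsilon r}|c_j|+Cr^\tau+Ch^{-m/2}\|v\|_1.\tag{13}$$

Average (13) over $r=2^ih\le1$, $i\ge0$, with probability weights proportional to $2^{-3i/2}$. The average of $r^\tau$ is $O(h^\tau)$ because $\tau<3/2$. A neuron with $r_j<\epsilon/2$ is counted at the first $i$ with $\epsilon2^ih>r_j$. The weight of that index is at least a constant times $\epsilon^{3/2}\omega(r_j)$. The remaining neurons contribute $O(h^{3/2}A)=O(h^\tau)$ to $W$. Hence
$$J_n(f_*)-A\le-c_*W+Ch^\tau+Ch^{-m/2}\|v\|_1.$$
Multiplying by $\lambda$ proves the lemma. ∎

### D.4 Proof of Theorem 4.1

**Step 1: an admissible class.** Let
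$$\mathcal D_1=\big\{(\chi_{u,r}-S_h\chi_{u,r})/\omega(r)\ :\ u\in S^m,\ h_*\le r\le2\big\}.$$
For $r\le h$, these functions have $L^2$ norm $O(1)$ and supremum $O(1/\lambda)$.

For $r>h$, the difference $\chi_{u,r}-S_h\chi_{u,r}$ is $O(r^{-m/2}h/r)$ within distance $h$ of the boundary of the cap. That region has measure $O(hr^{m-1})$. By (S1), the difference is $O(r^{-m/2}(h/r)^2)$ on the rest of the cap, and it vanishes elsewhere. Its $L^2$ norm is therefore $O(\omega(r))$. Its supremum divided by $\omega(r)$ is $O(r^{-m/2}(r/h)^{1/2})=O(h^{-m/2})=O(1/\lambda)$.

The dependence on $(u,r)$ is $n^{O(1)}$-Lipschitz. Thus $\mathcal D_1$ is admissible with a constant depending only on $m$ and $\mu$. By Lemma D.1, the larger class
$$\mathcal D=\mathcal D_0\cup\mathcal D_1\cup\{h^{m/2}\eta_h(\cdot,u):u\in S^m\}\cup\{h^{-\tau}(f_*-S_hf_*)\}$$
is also admissible. We apply Lemma B.1 to both $\mathcal D_1$ and $\mathcal D$.

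**Step 2: the noise term.** We have
$$v=S_hv+\sum_{j\ \rm large}c_j(\varphi_j-S_h\varphi_j)-(f_*-S_hf_*).\tag{14}$$
The three terms are mixtures of weights $h^{-m/2}\|v\|_1$, $O(W)$ and $h^\tau$. The middle one uses only $\mathcal D_1$. The small neurons have total weight at most $W$. Lemma B.1(a) and (6) therefore give
$$\langle\xi,f_\theta-f_*\rangle_n\le C_*\lambda W+C(R^2+V),$$
where $C_*$ depends only on $m$ and $\mu$.

Choose $\kappa_0\ge(C_*+1)/c_*$, and at least as large as in Theorem 2.1. This choice does not depend on $s$ or $p$. Inequality (4) with $g=f_*$, Lemma D.2 and (12) give
$$\|f_\theta-f\|_n^2+\lambda W\lesssim R^2+V.\tag{15}$$

**Step 3: passing to the population.** Let
$$U=c_0+\sum_jc_jT_{1/\lambda}\varphi_j-f_*=v+\sum_{j\ \rm small}c_jT_{1/\lambda}\varphi_j .$$
By (14), $U$ is a mixture of $\mathcal D$ whose weight $B$ satisfies $\lambda B\lesssim V+\lambda W+R^2$. By (8),
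$$\mu_n\Lambda(U)\le\|f_\theta-f_*\|_n^2+4\lambda W.$$
Lemma B.1(b), (12) and (15) now yield
$$\mu\Lambda(U)\lesssim R^2+V.\tag{16}$$

**Step 4: closing the estimate.** By (12), $\|U\|_\mu\lesssim|c_0|+A+\|f_*\|_\mu\lesssim1$. Splitting at $|U|=2$ and using Cauchy–Schwarz gives
$$\mu|U|\le\sqrt{\mu\Lambda(U)}\,\big(1+\|U\|_\mu\big)\lesssim\sqrt{R^2+V}.$$
By (11), $\|v\|_1\lesssim\mu|U|+\lambda W$. Since $\lambda W\lesssim1$, inequality (15) gives $\lambda W\lesssim\sqrt{R^2+V}$. Hence
$$V=R\|v\|_1\lesssim R\sqrt{R^2+V},$$
which forces $V\lesssim R^2$.

The in-sample bound now follows from (15). For the test error, (12) and (16) give
$$\|\bar f_\theta-f\|_\mu^2\le\mu\Lambda(U+f_*-f)\le2\mu\Lambda(U)+2\|f_*-f\|_\mu^2\lesssim R^2.\qquad∎$$

## E BN before ReLU and Deep Networks

### E.1 Proof of Theorem 5.1

Let $Z$ consist of $n$ equally spaced points on the arc of $S^1$ where the first coordinate is at most $-1/2$. For a small $\delta>0$, set
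$$z=(\delta,\sqrt{1-\delta^2}),\qquad z'=(0,1),\qquad f(x)=(x_1/\delta)_+,$$
where $x_1$ denotes the first coordinate. Give mass $1/4$ to each of $z$ and $z'$, and spread mass $1/2$ uniformly over $Z$. Then $f(z)=1$, and $f$ vanishes on the rest of the support.

Let $I$ be the set of points of $Z$ that are sampled exactly once and receive a label of at least $2$. Its expected size is at least a constant times $n$, and changing one observation changes its size by at most two. We apply McDiarmid's inequality and the law of large numbers. For an absolute $c'>0$ and large $n$, the following hold together with probability at least $1/2$, uniformly in $\delta$:

- $|I|\ge c'n$ and $\|y\|_n\le2$.
- Each of $z$ and $z'$ occurs at least $n/5$ times, and the mean label at $z$ is at most $2$.
- The empirical second-moment matrix of $(x,1)$ has smallest eigenvalue at least $c'$. The samples from $Z$ already ensure this.

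Suppose that either error in the theorem is below a sufficiently small absolute constant $c$. Then
$$f_\theta(z)\ge3/4,\qquad f_\theta(z')\le1/4.\tag{17}$$
We show that (17) implies $f_\theta\ge3/4$ on $I$. Since $\mu(I)\ge c'/2$ and $\mu_n(I)\ge c'$, this is a contradiction. Write the penalty as $\beta\Omega$.

**No BN, or BN before the ReLU with $L=2$.** Without BN, the Lipschitz constant of $f_\theta$ is at most the product of the norms of the weight matrices, and hence at most $(2\Omega/L)^{L/2}$. With BN and $L=2$, each pre-activation is an affine function of empirical norm at most $(\gamma_j^2+\alpha_j^2)^{1/2}$. The Lipschitz constant is then at most $\Omega/\sqrt{c'}$.

Since $\|z-z'\|\le2\delta$, condition (17) forces $\Omega\ge c_L\delta^{-2/L}$. Comparison with the zero network gives $\beta\Omega\le2$. Thus $\beta\le C_L\delta^{2/L}$.

For $x\in I$, there is a neuron that equals one at $x$ and zero on the rest of the support, with weights bounded in terms of $n$ alone. Append it in parallel to the network, passing it through identity units if $L>2$. This increases $\Omega$ by at most a number $K(n,L)$ independent of $\delta$. If $f_\theta(x)\le1$, it decreases the loss by at least $1/(2n)$. Choose $\delta$ so small that $C_L\delta^{2/L}K(n,L)<1/(2n)$. Optimality then gives $f_\theta(x)>1$.

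**BN with $L\ge3$.** We follow the closed-form argument of Ergen et al. (2022, Theorems 4.1 and G.2). The first layer can isolate every distinct training input. A BN unit can reproduce its input on the sample, by taking $\gamma$ and $\alpha$ to be its standard deviation and mean. Hence the last hidden layer can receive any function of the distinct inputs at no cost.

Fix the intercept $b$ of the minimizer, and put $g=f_\theta-b$ on the sample. Every BN output has empirical norm at most $(\gamma^2+\alpha^2)^{1/2}$. The AM–GM and triangle inequalities therefore give
$$\Omega\ge\|(g)_+\|_n+\|(-g)_+\|_n\quad\text{(BN before the ReLU)},\qquad\Omega\ge\|g\|_n\quad\text{(BN after the ReLU)}.$$
For every function $g$ of the distinct inputs, equality is attainable. The first case uses two neurons with pre-activations proportional to $\pm g$. The second uses one neuron with pre-activation $g-\min g$.

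Let $\bar y$ be the mean label at each distinct input. Then $g$ minimizes $\frac12\|g-(\bar y-b)\|_n^2$ plus $\beta$ times the relevant norm. A nonzero coordinate of $g$ whose sign disagrees with that of $\bar y-b$ can be improved by setting it to zero. The problem therefore reduces to block soft-thresholding, and its unique solution has the form
$$g=t_+(\bar y-b)_+-t_-(b-\bar y)_+,\qquad t_+,t_-\ge0,$$
with $t_+=t_-$ when BN follows the ReLU. Thus $f_\theta$ is a nondecreasing function of $\bar y$ on the sample. For $x\in I$ we have $\bar y(x)\ge2\ge\bar y(z)$, so $f_\theta(x)\ge f_\theta(z)\ge3/4$. ∎
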